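# Model-Free Collaborative Indirect Influencing Below a Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of first-order nodes must steer a target using only its interaction with that target. All dynamics are continuous and unknown, and the interaction may decay, vanish, or change sign. For the model of Gardenswartz, Fallin, Nino, and Dixon, and for more general models with an open connected set of allowed node offsets, we identify a speed threshold $v^*$. We construct a controller that tracks every bounded $\mathcal C^1$ trajectory with top speed below $v^*$, from any allowed initial state. The error converges at any chosen exponential rate to a ball of any chosen radius $\varepsilon\ge0$. The nodes need exact measurements and a common initialization, but no model bounds, gain conditions, or further communication. The inputs are $O(1/\varepsilon)$ for $\varepsilon>0$ and may be unbounded for $\varepsilon=0$. The threshold is sharp among motions whose offsets stay in a compact allowed set, and the order $1/\varepsilon$ is sharp in the worst case once that set is fixed.

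## I. Introduction

In herding, crowd guidance, and opinion dynamics, the agent that must be moved accepts no commands. It only reacts to other agents, who must position themselves so that its reaction is the desired one. This is the indirect influence problem.

Solutions have been based on geometric reductions [2], implicit control with a full-rank interaction Jacobian [3], and switched systems analysis [4]. Recent work treats chains of intermediaries [5] and event-triggered influence [6]. Our starting point is the result of Gardenswartz, Fallin, Nino, and Dixon [1, Theorem 5.3]. There, $N$ nodes use a graph neural network (GNN) to compensate for unstructured dynamics. Under gain conditions and assumptions on the network, the errors are stated to converge exponentially to a ball from a bounded set of initial states.

That result has two further limitations. First, its radius exceeds $(2N+1)\sqrt N\,\bar\theta$ for all permitted gains, where $\bar\theta$ is the radius of the weight search space. Second, the step from (26) to (29) in [1] uses a lower bound on the interaction gain $g$, although only $|g|\le\bar g$ is assumed. Some additional hypothesis is needed: if $g\equiv0$ and the drift is a nonzero constant, the target escapes under every input. The natural repair is $g\ge\underline g>0$. Imposed globally, it excludes interactions that fade with distance, including the Gaussian one simulated in [1].

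Funnel and prescribed performance control achieve arbitrary accuracy without function approximation [7], [8], and also asymptotic tracking [9], [10]. However, [8] needs control gains of known sign that are bounded away from zero, and the high-gain property of [9] requires the input to produce arbitrarily large velocities. Input saturation has been handled through feasibility inequalities in the plant bounds [11] or by widening the funnel [12]. Dither methods cover certain non-affine systems [13] and give semiglobal practical tracking for control-affine systems with unknown control direction [14]. To our knowledge, none of these results reaches the limit of feasibility for an unknown, bounded, non-monotone interaction.

This work determines that limit, as a bound on the speed of the desired trajectory, and gives a model-free controller that works everywhere below it. The nodes have first-order dynamics, exact measurements, and no input limits.

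- Theorem 5.3 gives exponential convergence, with a freely chosen rate and radius, whenever the team can move the target toward the desired trajectory with a positive margin. If $g\ge\underline g>0$, this holds for every initial state and every trajectory allowed in [1].
- Theorem 5.4 shows that the resulting speed threshold cannot be raised, even with full knowledge of the dynamics, as long as the nodes' offsets stay in a compact allowed set.
- Theorem 5.5 shows that, for a fixed compact set of offsets, the order of the control effort is optimal in the worst case.

Several ingredients are borrowed. The barrier gain and nested error bounds come from [7], [8], and dynamically adjusted error bounds appear in [12]. Oscillating gains for unknown directions go back to Nussbaum [15], and dense search to Mårtensson [16]. Closest to our design are controllers that feed an error measure plus an integral or clock term into an oscillating function [17]–[19]. The threshold reflects the classical fact that fast switching convexifies a velocity set [20]. The new step is a crossing-time estimate (Lemma 5.1), which bounds the gain without averaging, monotonicity, or unbounded influence.

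## II. Preliminaries

### A. Notation

Let $[N]\triangleq\{1,\dots,N\}$, and let $\|\cdot\|$ be the Euclidean norm. The unit sphere and closed unit ball of $\mathbb R^m$ are $\mathbb S$ and $\mathbb B$. A vector $p\in\mathbb R^{nN}$ has blocks $p_1,\dots,p_N\in\mathbb R^n$.

### B. Solutions

We use the following standard facts [21, Ch. II]. Suppose an ordinary differential equation has a continuous right-hand side on a relatively open set $\mathcal D\subseteq[t_0,\infty)\times\mathbb R^d$. Then each initial value problem has a $\mathcal C^1$ solution, and each solution extends to a maximal interval $[t_0,t_m)$. If $t_m<\infty$, its graph lies in no compact subset of $\mathcal D$. Uniqueness is not assumed.

## III. Problem Formulation

### A. System Dynamics

Let $x\in\mathbb R^m$ be the target state and $y_i\in\mathbb R^n$ the state of node $i\in[N]$, where $N\ge1$. The *offset* of node $i$ is $p_i\triangleq y_i-Cx$, for a known matrix $C$. The stacked offset $p$ must stay in a known nonempty open set $\mathcal P\subseteq\mathbb R^{nN}$, and $p(t_0)\in\mathcal P$. The dynamics are

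$$\dot x=F(x,p),\qquad \dot y_i=f_i(x,p)+u_i, \tag{1}$$

where $F$ and $f_i$ are unknown and continuous on $\mathbb R^m\times\mathcal P$.

The model of [1] is the case $m=n$, $C=I_n$, and

$$F(x,p)=h(x)+\sum_{i\in[N]}g(x,y_i)(x-y_i),\qquad y_i=x+p_i, \tag{2}$$

with $g$ and $h$ continuous everywhere. There, $f_i$ depends on the states of node $i$ and its neighbors in a graph. Here the graph is arbitrary. Whenever we refer to (2), $\mathcal P$ is either $\mathbb R^{nN}$ or the collision-free set $\mathcal P_{\ne}\triangleq\{p:p_i\ne p_j\text{ for }i\ne j\}$. The second choice allows $f_i$ to be singular when nodes collide.

An *admissible motion* is a solution of (1) on $[t_0,\infty)$, for some locally bounded measurable input, whose offsets stay in a compact subset of $\mathcal P$.

Define the team's *authority* in direction $\omega\in\mathbb S$ and its *speed threshold* by

$$A(x,\omega)\triangleq\sup_{p\in\mathcal P}\omega^\top F(x,p),\qquad v^*\triangleq\inf_{x\in\mathbb R^m,\ \omega\in\mathbb S}A(x,\omega). \tag{3}$$

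Infinite values are allowed. Since $\mathcal P_{\ne}$ is dense, for (2) both choices of $\mathcal P$ give

$$A(x,\omega)=\omega^\top h(x)+N\sup_{y\in\mathbb R^n}g(x,y)\,\omega^\top(x-y). \tag{4}$$

If $|g|\ge\underline g>0$, then $g$ has constant sign and $v^*=\infty$. If $g(x,y)=g_0(\|x-y\|)$ and $h$ is bounded, then

$$v^*=N\sup_{r\ge0}r|g_0(r)|-\sup_x\|h(x)\|. \tag{5}$$

### B. Control Objective

Let $x_d$ be the desired trajectory and $e\triangleq x-x_d$ the tracking error. Node $i$ measures $e$ and $p_i$. Given $\varepsilon\ge0$ and $\lambda>0$, the objective is to drive $e$ to the ball of radius $\varepsilon$ at exponential rate $\lambda$ along an admissible motion. Fix any $\psi_0>\max\{\|e(t_0)\|,\varepsilon\}$.

**Assumption 3.1.** The trajectory $x_d$ is $\mathcal C^1$, and $(x_d(t),\dot x_d(t))$ stays in a compact set $\mathcal W$.

**Assumption 3.2.** The margin

$$\mu\triangleq\inf\big\{A(z-r\omega,\omega)-\omega^\top v:\ (z,v)\in\mathcal W,\ r\in[0,\psi_0],\ \omega\in\mathbb S\big\}$$

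is positive, possibly infinite.

Neither $\mathcal W$ nor $\mu$ is known to the nodes. Assumption 3.2 says that, within distance $\psi_0$ of the desired trajectory, some placement of the nodes reduces the error at a definite rate. Taking $\mathcal W$ to be the closure of the range of $(x_d,\dot x_d)$ gives

$$\mu\ge v^*-\sup_t\|\dot x_d(t)\|\quad\text{for every }\psi_0. \tag{6}$$

## IV. Control Synthesis

The nodes sweep back and forth along a curve of candidate offsets. A scalar phase, driven by the tracking error, selects the current point on the curve.

### A. Search Curves

A *search curve* is a pair of $\mathcal C^1$ maps $\gamma:[0,\infty)\times\mathbb R^m\to\mathbb R^{nN}$ and $\rho:[0,\infty)\to(0,1]$ with three properties.

- **(S1)** $\gamma(0,\zeta)=p(t_0)$ for all $\zeta$.
- **(S2)** For each $S\ge0$, $\mathcal P$ contains the compact set
$$\mathcal K(S)\triangleq\bigcup_{s\in[0,S],\ \zeta\in\mathbb B}\{q:\|q_i-\gamma_i(s,\zeta)\|\le\rho(s)\text{ for all }i\}.$$
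- **(S3)** $\sup_{s\ge0}\omega^\top F(x,\gamma(s,-\omega))=A(x,\omega)$ for all $x\in\mathbb R^m$ and $\omega\in\mathbb S$.

Although (S3) involves $F$, it can be met without knowing $F$.

**Lemma 4.1.**

(a) If $\mathcal P$ is connected, one pair $(\gamma,\rho)$ is a search curve for every continuous $F$.

(b) For (2), let $\rho_0\in(0,1]$, with $2\rho_0<\min_{i\ne j}\|y_i(t_0)-y_j(t_0)\|$ if $\mathcal P=\mathcal P_{\ne}$. Let $\Gamma$ be a $\mathcal C^1$ curve in $\mathbb R^n$ that starts at $0$ and has every tail dense. Then a search curve is

$$\gamma_i(s,\zeta)=\frac{p_i(t_0)}{1+s}+\Gamma(s),\qquad\rho(s)=\frac{\rho_0}{1+s}. \tag{7}$$

(c) If $g(x,y)$ depends only on $x$ and $\|x-y\|$, or if $|g|\ge\underline g>0$, then $\Gamma(s)$ in (7) may be replaced by $s\sin(s)\,\zeta$.

*Proof.* (a) An open connected set is polygonally connected. Starting at $p(t_0)$, join the successive points of a countable dense subset of $\mathcal P$ by polygonal paths in $\mathcal P$. Traverse each segment in unit time, with zero velocity at its ends. The resulting $\mathcal C^1$ curve $\gamma(s)$ is dense, which gives (S3). For (S2), take any positive $\mathcal C^1$ function $\rho\le1$ with $\sqrt N\rho(s)$ less than the distance from $\gamma(s)$ to the complement of $\mathcal P$.

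(b) Property (S1) is clear. If $\mathcal P=\mathcal P_{\ne}$, any $q$ in the set of (S2) with parameter $s$ satisfies

$$\|q_i-q_j\|\ge\frac{\|y_i(t_0)-y_j(t_0)\|-2\rho_0}{1+s}>0\qquad(i\ne j).$$

Given $w\in\mathbb R^n$, choose $s_l\to\infty$ with $\Gamma(s_l)\to w$. Every block of $\gamma$ then tends to $w$, so $\omega^\top F$ tends to $\omega^\top h(x)-Ng(x,x+w)\omega^\top w$. The supremum over $w$ is (4).

(c) The function $s\sin s$, also used for probing in [9], takes each real value at arbitrarily large $s$. The argument for (b) therefore applies to every $w\in\mathbb R\omega$. In the first case, the supremum over this line equals the supremum over $\mathbb R^n$. In the second, both are infinite. ∎

### B. Control Design

The controller has two scalar states: an error bound $\psi$ and an integrator $\vartheta$. Define the normalized error, gain, phase, and search parameter by

$$\zeta\triangleq\frac e\psi,\qquad k\triangleq\frac1{1-\|\zeta\|^2},\qquad\varphi\triangleq k+\vartheta,\qquad s\triangleq\frac{k\sin^2\varphi}{1+k\cos^2\varphi}. \tag{8}$$

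Thus $0\le s\le k$. If $\tan^2\varphi=\sigma<\infty$, then $s=\sigma k/(k+1+\sigma)$, so

$$0\le\sigma-s\le\frac{\sigma(1+\sigma)}k. \tag{9}$$

The desired state of node $i$, its backstepping error, and the bound on that error are

$$y_{d,i}\triangleq Cx+\gamma_i(s,\zeta),\qquad\eta_i\triangleq y_{d,i}-y_i=\gamma_i(s,\zeta)-p_i,\qquad\delta\triangleq\frac{\rho(s)\psi}{\psi_0k}. \tag{10}$$

The control input is

$$u_i=\frac1\psi\,\frac{\xi_i}{1-\|\xi_i\|^2},\qquad\xi_i\triangleq\frac{\eta_i}\delta. \tag{11}$$

### C. Adaptive Update Law Design

For any $\kappa>0$, let

$$\dot\vartheta=\frac k\psi,\qquad\dot\psi=-\min\Big\{\lambda(\psi-\varepsilon),\frac\kappa k\Big\}, \tag{12}$$

with $\psi(t_0)=\psi_0$ and $\vartheta(t_0)=-k(t_0)$. Then $s(t_0)=0$, so $\eta_i(t_0)=0$ by (S1). The state $\vartheta$ matters only modulo $\pi$.

Each node integrates its own copy of (12). For a given signal $e$, these equations are locally Lipschitz in $(\psi,\vartheta)$, so the copies agree. No messages are needed once the start time, parameters, and search curve are fixed.

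## V. Stability Analysis

The closed loop (1), (8)–(12) has a continuous right-hand side on the relatively open set

$$\mathcal D\triangleq\{(t,x,p,\psi,\vartheta):t\ge t_0,\ p\in\mathcal P,\ \psi>\varepsilon,\ \|e\|<\psi,\ \|\eta_i\|<\delta\text{ for all }i\},$$

which contains the initial point. Until the end of the proof of Theorem 5.3, let Assumptions 3.1 and 3.2 hold, and fix a search curve, a number $\mu_0\in(0,\mu)$, and a maximal solution on $[t_0,t_m)$.

By (12),

$$\varepsilon+(\psi_0-\varepsilon)\exp(-\lambda(t-t_0))\le\psi(t)\le\psi_0. \tag{13}$$

Hence $x$ stays in the compact set $\mathcal X\triangleq\{z+w:(z,v)\in\mathcal W,\ \|w\|\le\psi_0\}$. Moreover,

$$\|\eta_i\|<\delta\le\rho(s)/k,\qquad p\in\mathcal K(s). \tag{14}$$

Define the rescaled time $\tau(t)\triangleq\int_{t_0}^t dt'/\psi(t')$.

The idea is as follows. When $k$ is large, $\varphi$ cannot increase through a value at which the target gains quickly enough on $x_d$. Every period of the phase contains such a value, and it persists for a definite amount of rescaled time. This limits the average growth of $\varphi$, which in turn limits $k$.

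**Lemma 5.1.** There are constants $\alpha\in(0,\pi/2)$, $T>0$, and $k^*\ge\pi/T$, depending only on $F,\gamma,\rho,\mathcal W,\psi_0,\mu_0$, with the following property. Let $j\in\mathbb Z$ and $[t_a,t_b]\subset[t_0,t_m)$. Suppose that $\varphi(t_a)=j\pi$, $\varphi(t_b)=j\pi+\alpha$, and

$$j\pi\le\varphi\le j\pi+\alpha,\qquad k\ge\max\{k^*,\kappa/\mu_0\}\qquad\text{on }[t_a,t_b].$$

Then $\tau(t_b)-\tau(t_a)>T$.

*Proof.* **Choice of constants.** Choose $\beta>0$ with $\mu_0+4\beta<\mu$, and set

$$\Psi(x,\omega,\sigma)\triangleq\omega^\top F(x,\gamma(\sigma,-\omega)).$$

By (S3), each $(z,v,r,\omega)$ in the compact set $\mathcal W\times[0,\psi_0]\times\mathbb S$ admits a $\sigma\ge0$ with $\Psi(z-r\omega,\omega,\sigma)-\omega^\top v>\mu_0+4\beta$. The same $\sigma$ works on a neighborhood. A finite subcover gives $S>0$ such that $H(x,\omega)\triangleq\max_{\sigma\in[0,S]}\Psi(x,\omega,\sigma)$ satisfies

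$$H(z-r\omega,\omega)-\omega^\top v>\mu_0+4\beta \tag{15}$$

on the whole compact set. Put

$$\alpha\triangleq\arctan\sqrt{S+1},\qquad K\triangleq\mathcal K(S+1),\qquad L\triangleq\max_{\mathcal X\times K}\|F\|+\max_{(z,v)\in\mathcal W}\|v\|.$$

By uniform continuity on $\mathcal X\times\mathbb S\times[0,S]$, there is $T>0$ such that

$$\|x-x'\|+\|\omega-\omega'\|\le L(\psi_0+2)T\ \Longrightarrow\ |\Psi(x,\omega,\sigma)-\Psi(x',\omega',\sigma)|\le\beta. \tag{16}$$

Taking maxima over $\sigma$ gives the same implication for $H$.

Choose $d>0$ such that $\|F(x,q)-F(x,q')\|\le\beta$ whenever $x\in\mathcal X$, $q,q'\in K$, and $\|q-q'\|\le d$. Choose $\Lambda$ such that $\|\gamma(s,\zeta)-\gamma(s',\zeta')\|\le\Lambda(|s-s'|+\|\zeta-\zeta'\|)$ on $[0,S]\times\mathbb B$. Finally, set

$$k^*\triangleq\max\Big\{2,\ \frac\pi T,\ \frac2\beta,\ \frac{\sqrt N+\Lambda(1+S+S^2)}d\Big\}.$$

**Motion during a crossing.** Suppose, for a contradiction, that $\tau(t_b)-\tau(t_a)\le T$. On $[t_a,t_b]$, (9) gives $s\le S+1$. Hence $p\in K$ by (14), and $\|\dot x\|,\|\dot e\|\le L$.

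Since $k\ge2$, we have $\|\zeta\|>1/2$. The direction $\omega\triangleq-e/\|e\|$ is therefore defined, and $\|\dot\omega\|\le\|\dot e\|/\|e\|\le2L/\psi$. It follows that

$$\|\dot x\|+\|\dot\omega\|\le L(\psi_0+2)\dot\tau.$$

Thus (16) applies to the values of $(x,\omega)$ at any two times in $[t_a,t_b]$.

**A phase that cannot be crossed.** Let $(x_a,\omega_a)$ be the value at $t_a$, and let $\sigma\in[0,S]$ maximize $\Psi(x_a,\omega_a,\cdot)$. Since $0\le\arctan\sqrt\sigma<\alpha$, there is a last time $t^*\in[t_a,t_b)$ at which $\varphi=j\pi+\arctan\sqrt\sigma$. The phase exceeds this value on $(t^*,t_b]$, so

$$\dot\varphi(t^*)\ge0. \tag{17}$$

Evaluate all signals below at $t^*$. We have $\|\zeta+\omega\|=1-\|\zeta\|\le1/k$. With (9) and (14), this yields

$$\|p-\gamma(\sigma,-\omega)\|\le\frac{\sqrt N+\Lambda(1+S+S^2)}k\le d.$$

Using the choice of $d$, then (16) for $\Psi$, and then (16) for $H$, we obtain

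$$\omega^\top F(x,p)\ge\Psi(x,\omega,\sigma)-\beta\ge H(x_a,\omega_a)-2\beta\ge H(x,\omega)-3\beta.$$

Since $x=x_d-\|e\|\omega$, (15) now gives $\omega^\top\dot e>\mu_0+\beta$.

On the other hand, $\dot k=2k^2\zeta^\top\dot\zeta$, $\psi\dot\zeta=\dot e-\dot\psi\zeta$, and $|\dot\psi|\le\kappa/k\le\mu_0$. Therefore

$$\psi\dot\varphi=2k^2\|\zeta\|\Big(-\omega^\top\dot e+|\dot\psi|\,\|\zeta\|+\frac1{2k\|\zeta\|}\Big)\le2k^2\|\zeta\|\Big(-\beta+\frac1k\Big)<0.$$

This contradicts (17). ∎

**Proposition 5.2.** On $[t_0,t_m)$,

$$k\le\bar k\triangleq\max\{k(t_0),\,k^*,\,\kappa/\mu_0\}+2\pi.$$

*Proof.* Let $k_1\triangleq\bar k-2\pi$, and consider any $t_2$ with $k(t_2)>k_1$. Let $t_1<t_2$ be the last earlier time at which $k=k_1$. Then $k\ge k_1$ on $[t_1,t_2]$. Write $\Delta\tau\triangleq\tau(t_2)-\tau(t_1)$.

Let $J$ be the number of integers $j$ with $\varphi(t_1)\le j\pi$ and $j\pi+\alpha\le\varphi(t_2)$. Then $\varphi(t_2)-\varphi(t_1)\le\pi(J+2)$.

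For each such $j$, let $t_b^j$ be the first time in $[t_1,t_2]$ at which $\varphi=j\pi+\alpha$. Let $t_a^j$ be the last time in $[t_1,t_b^j]$ at which $\varphi=j\pi$. The intervals $[t_a^j,t_b^j]$ are disjoint, since $\varphi<(j+1)\pi$ on $[t_1,t_b^j]$. Lemma 5.1 applies to each, so $JT\le\Delta\tau$. By (8) and (12),

$$k(t_2)-k_1=\varphi(t_2)-\varphi(t_1)-\int_{t_1}^{t_2}\frac k\psi\,dt\le2\pi+\Big(\frac\pi T-k_1\Big)\Delta\tau\le2\pi.\qquad∎$$

**Theorem 5.3.** Let Assumptions 3.1 and 3.2 hold, and let $(\gamma,\rho)$ be a search curve. For any $\lambda,\kappa>0$, every maximal solution of (1), (8)–(12) exists on $[t_0,\infty)$. Its offsets stay in the compact set $\mathcal K(\bar k)\subset\mathcal P$, and for all $t\ge t_0$ and $i\in[N]$,

$$\|e(t)\|<\psi(t)\le\varepsilon+\psi_0\exp\big(-\lambda(t-t_0-T_0)\big), \tag{18}$$

$$\|\eta_i(t)\|<\frac{\psi(t)}{\psi_0},\qquad\|u_i(t)\|\le\frac c{\psi(t)}. \tag{19}$$

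Here $T_0\triangleq\psi_0\bar k/\kappa$. For fixed $\psi_0$, the constants $\bar k$, $T_0$, and $c$ do not depend on $\varepsilon$ or $\lambda$. In particular, $x$ and all $y_i$ are bounded, and $\|u_i\|\le c/\varepsilon$ if $\varepsilon>0$.

*Proof.* **Inputs.** Proposition 5.2 gives $s\le k\le\bar k$, so $p\in\mathcal K(\bar k)$. All bounds in this step hold on $[t_0,t_m)$ and are independent of $\varepsilon$ and $\lambda$.

The functions $F$ and $f_i$ are bounded on $\mathcal X\times\mathcal K(\bar k)$. Also, $\dot x_d$ is bounded, $|\dot\psi|\le\kappa$, and $\psi\le\psi_0$. Hence the following are bounded in turn:

$$\psi\dot\zeta=\dot e-\dot\psi\zeta,\qquad\psi\dot k=2k^2\zeta^\top\psi\dot\zeta,\qquad\psi\dot\varphi=\psi\dot k+k.$$

The parameter $s$ is smooth in $(k,\varphi)\in[1,\bar k]\times\mathbb R$ and periodic in $\varphi$, so $\psi\dot s$ is bounded. Since $\gamma$ and $\rho$ are $\mathcal C^1$, differentiating (10) gives a constant $c>0$ with

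$$\psi\big(\|\dot y_{d,i}\|+\|f_i\|+|\dot\delta|\big)\le c\qquad\text{for all }i.$$

Let $V_i\triangleq\frac12\|\xi_i\|^2$. From $\delta\dot\xi_i=\dot y_{d,i}-f_i-u_i-\dot\delta\xi_i$ and (11),

$$\psi\delta\dot V_i\le\|\xi_i\|\Big(c-\frac{\|\xi_i\|}{1-\|\xi_i\|^2}\Big).$$

Let $\bar\xi\in(0,1)$ solve $\bar\xi/(1-\bar\xi^2)=c$. Then $\dot V_i<0$ whenever $\|\xi_i\|>\bar\xi$. Since $\xi_i(t_0)=0$, we have $\|\xi_i\|\le\bar\xi$ throughout. Together with $\delta\le\psi/\psi_0$, this proves (19) on $[t_0,t_m)$.

**Global existence.** Suppose $t_m<\infty$. By (13), $\psi-\varepsilon$ is bounded away from zero, so $\vartheta$ is bounded. We also have

$$x\in\mathcal X,\qquad p\in\mathcal K(\bar k),\qquad\|\zeta\|^2\le1-1/\bar k,\qquad\|\xi_i\|\le\bar\xi.$$

The graph of the solution thus lies in a compact subset of $\mathcal D$, a contradiction.

**Convergence.** The function $w\triangleq\psi-\varepsilon>0$ satisfies

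$$\dot w\le-\min\{\lambda w,\kappa/\bar k\}. \tag{20}$$

Hence

$$\frac d{dt}\Big(\frac{\ln w}\lambda+\frac{\bar kw}\kappa\Big)=\dot w\Big(\frac1{\lambda w}+\frac{\bar k}\kappa\Big)\le-1.$$

Integrating, and using $w(t_0)\le\psi_0$ and $w(t)>0$, proves (18). ∎

The proof uses only a bound on $f_i$. Any continuous term bounded by a continuous function of $(x,p)$ may therefore be added to (11), changing only $c$. The output of the GNN in [1], with its weights kept in a compact set, is such a term.

The next theorem shows that knowing the dynamics does not raise the speed threshold.

**Theorem 5.4.** Suppose $\mathcal P$ is connected or the model is (2), and take the search curve from Lemma 4.1. For $\bar v\in(0,\infty]$, let $\mathcal R(\bar v)$ be the set of bounded $\mathcal C^1$ trajectories with $\sup_t\|\dot x_d\|<\bar v$. The following are equivalent.

1. $\bar v\le v^*$.
2. For every $x_d\in\mathcal R(\bar v)$, every initial state with $p(t_0)\in\mathcal P$, and all $\lambda,\kappa>0$, each maximal closed-loop solution with $\varepsilon=0$ is an admissible motion with $\|e(t)\|=O(\exp(-\lambda t))$.
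3. For every $x_d\in\mathcal R(\bar v)$, some initial state and some input produce an admissible motion with $e(t)\to0$.

*Proof.* Statement 1 implies statement 2 by (6) and Theorem 5.3. Statement 2 clearly implies statement 3.

Suppose statement 1 fails. Choose $x^*$, $\omega\in\mathbb S$, and $v>0$ with $a\triangleq A(x^*,\omega)<v<\bar v$. Set $b\triangleq(v-a)/3$ and

$$x_d(t)=x^*+v\sin(t)\,\omega.$$

This trajectory belongs to $\mathcal R(\bar v)$. Consider any admissible motion, with offsets in a compact set $K\subset\mathcal P$. By uniform continuity, there is $r>0$ such that $\omega^\top F(x,q)\le a+b$ whenever $\|x-x^*\|\le2r$ and $q\in K$. Choose $\Delta\in(0,\pi/2)$ with $v\Delta\le r$ and $v\cos\Delta\ge v-b$.

Suppose $\limsup_{t\to\infty}\|e\|<r$. For all large integers $l$, we then have $\|x-x^*\|\le2r$ on $[2\pi l,2\pi l+\Delta]$, and hence

$$\omega^\top\dot e\le(a+b)-(v-b)=-b.$$

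So $\omega^\top e$ drops by at least $b\Delta$ on each of these intervals. In every case,

$$\limsup_{t\to\infty}\|e(t)\|\ge\min\{r,b\Delta/2\}>0, \tag{21}$$

and statement 3 fails. ∎

If $A(\cdot,\omega)$ is finite and continuous, $r$ can be chosen independently of $K$. Then (21) is an error floor shared by all admissible motions.

It remains to show that the inputs must grow as $\varepsilon\to0$.

**Theorem 5.5.** Consider any system (1) and any $v>0$. There is a bounded $\mathcal C^1$ trajectory with $\|\dot x_d\|\le v$ and the following property. For each compact $K\subset\mathcal P$, there are $c_1,c_2>0$ such that, for every $\varepsilon\in(0,v/8]$, every admissible motion with offsets in $K$ and $\limsup_{t\to\infty}\|e\|\le\varepsilon$ satisfies

$$\operatorname*{ess\,sup}_{t\ge t'}\|u(t)\|\ge\frac{c_1}\varepsilon-c_2\qquad\text{for all }t'\ge t_0.$$

In particular, no admissible motion with bounded inputs tracks this trajectory asymptotically.

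*Proof.* Fix $\omega\in\mathbb S$. A bump of scale $\ell$ is the path $v\ell\sin^2(t/\ell)\,\omega$ for $0\le t\le\pi\ell$. Concatenate bumps so that each scale $1,\frac12,\frac14,\dots$ occurs infinitely often. The result is a $\mathcal C^1$ trajectory with $\|x_d\|\le v$ and $\|\dot x_d\|\le v$.

On the compact set $\{\|x\|\le2v\}\times K$, let $B>0$ bound the norms of $F$ and of the stacked vector $(f_i-CF)_{i\in[N]}$. Choose $d>0$ such that, on this set,

$$\|x-x'\|+\|q-q'\|<d\ \Longrightarrow\ \|F(x,q)-F(x',q')\|<2v/\pi.$$

Choose a scale with $8\varepsilon/v\le\ell<16\varepsilon/v$. Take a bump of this scale, starting after $t'$, on which $\|e\|\le2\varepsilon\le v\ell/4$. Then $\|x\|\le2v$ during the bump. The quantity $\omega^\top x$ rises by at least $v\ell/2$ in its first half and falls by at least $v\ell/2$ in its second half.

By the mean value theorem, $\omega^\top F\ge v/\pi$ at one time in the bump and $\omega^\top F\le-v/\pi$ at another. Between these times, the changes in $x$ and $p$ have norms summing to at least $d$. Let $U$ be the essential supremum in the statement. Since $\dot p_i=f_i-CF+u_i$, we obtain $d\le\pi\ell(2B+U)$. Therefore

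$$U\ge\frac{dv}{16\pi\varepsilon}-2B.$$

If $e\to0$, this holds for all small $\varepsilon>0$, so $U=\infty$. ∎

For $0<v<v^*$, Theorem 5.3 tracks this trajectory with inputs $O(1/\varepsilon)$ and offsets in a compact set independent of $\varepsilon$. The upper and lower orders therefore match.

**Remark 5.6.** The constant $k^*$ is independent of $\kappa$, so the speed $\kappa/\bar k$ in (20) tends to $\mu_0$ as $\kappa\to\infty$. Since $\mu_0<\mu$ is arbitrary, a large $\kappa$ brings this speed close to any finite margin $\mu$. No higher speed can be guaranteed in general. For (2) with $h=0$, $g=g_0(\|x-y\|)$, and constant $x_d$, the margin $N\sup_r r|g_0(r)|$ is also an upper bound on the target's speed.

## VI. Examples

Both examples are analytical.

### A. Gaussian Interaction

The simulation in [1] has $N=4$, $g_0(r)=0.1\exp(-r^2/10^6)$, and

$$h(x)=(-0.057\cos x_1,\ 0.03\sin x_2,\ -0.008\cos x_3)^\top.$$

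Its nodes repel each other by an inverse-square law. This law is singular at collisions, so it falls outside the continuity hypothesis of [1], but it is continuous on $\mathcal P_{\ne}$. By (5),

$$v^*=\frac{400}{\sqrt2}\exp(-1/2)-\sqrt{0.004213}\approx171.49\ \text{m/s}.$$

The desired trajectory used there has speed below $0.47$ m/s. With the curve of Lemma 4.1(c), Theorem 5.3 gives any prescribed accuracy from every initial state with distinct nodes, and the nodes never collide with one another. The same holds for every bounded $\mathcal C^1$ trajectory with top speed below $v^*$. For any speed bound above $v^*$, some trajectory has the error floor (21).

### B. Multiple Targets

Multiple targets are listed as future work in [1]. Let $x=(x_1,\dots,x_M)\in\mathbb R^{nM}$, $C=0$, $\mathcal P=\mathbb R^{nN}$, and

$$\dot x_j=\sum_{i\in[N]}G(x_j-y_i),\qquad G(w)\triangleq g_0(\|w\|)w.$$

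Assume that the unknown field $G$ is continuous, integrable, and not identically zero.

**Proposition 6.1.** Let $\mathcal Z$ be a compact set of configurations in which the targets are pairwise at least $D>0$ apart, and let $\psi_0<D/2$. For any $M,N\ge1$, there is $v_0>0$ such that Assumption 3.2 holds with $\mathcal W=\mathcal Z\times v_0\mathbb B$.

*Proof.* Fix distinct $x_1,\dots,x_M$ and $\omega\in\mathbb S$. Put $W(y)\triangleq\sum_j\omega_j^\top G(x_j-y)$, so that $A(x,\omega)=N\sup W$. Since $G$ is odd, $\int W=0$. Thus $A(x,\omega)\le0$ would force $W\equiv0$.

The field $G$ commutes with orthogonal maps, so its Fourier transform $\hat G(\nu)$ is a scalar multiple of $\nu$. This transform is continuous and is nonzero on some nonempty open set. On that set, transforming $W\equiv0$ gives

$$\sum_j(\omega_j^\top\nu)\exp(\mathrm i\,\nu^\top x_j)=0.$$

By analyticity, the identity holds for all $\nu$. Restrict it to a line $\mathbb R\nu_0$ for which the numbers $\nu_0^\top x_j$ are distinct. Linear independence of exponentials gives $\omega_j^\top\nu_0=0$ for all $j$. Such $\nu_0$ are dense, so $\omega=0$, a contradiction.

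Hence $A>0$ on the compact set $(\mathcal Z+\psi_0\mathbb B)\times\mathbb S$. As a supremum of continuous functions, $A$ is lower semicontinuous, so it has a positive lower bound $2v_0$ there. Then $\mu\ge v_0$. ∎

By Lemma 4.1(a) and Theorem 5.3, one node can make any number of such targets track separated, sufficiently slow trajectories, provided $\|e(t_0)\|<\psi_0$. For comparison, the rank condition in [3] needs at least as many herders as individually controlled targets, and [4] regulates the targets to goal locations by switching among them.

## VII. Conclusion

For continuous first-order dynamics and motions with offsets in a compact allowed set, $v^*$ is the exact speed threshold for tracking all bounded $\mathcal C^1$ trajectories. For model (2), or any connected $\mathcal P$, a model-free controller with two scalar states succeeds at every speed below it, with control effort of optimal worst-case order. The constant $c$ depends on the unknown dynamics and may be large when useful offsets are hard to find. Measurement noise that differs between nodes and hard input limits are not treated here.

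## References

[1] M. L. Gardenswartz, B. C. Fallin, C. F. Nino, and W. E. Dixon, "Collaborative indirect influencing and control on graphs using graph neural networks," arXiv:2507.14409, 2025.

[2] A. Pierson and M. Schwager, "Controlling noncooperative herds with robotic herders," *IEEE Trans. Robot.*, vol. 34, 2018.

[3] E. Sebastián, E. Montijano, and C. Sagüés, "Adaptive multi-robot implicit control of heterogeneous herds," arXiv:2206.05888, 2022.

[4] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robot.*, vol. 35, 2019.

[5] J. N. Philor, C. F. Nino, P. M. Amy, and W. E. Dixon, "Indirect herding control through a chain-of-influence by uncertain intermediaries," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[6] P. M. Amy, B. C. Fallin, J. N. Philor, and W. E. Dixon, "Event-triggered indirect herding control of a cooperative agent," *IEEE Robot. Autom. Lett.*, vol. 11, 2026.

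[7] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[8] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[9] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

[10] A. K. Gkesoulis, C. K. Verginis, G. C. Karras, and C. P. Bechlioulis, "Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems," arXiv:2610.04465, 2026.

[11] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Nonlinear SISO systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[12] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

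[13] A. Scheinker and D. Scheinker, "Extremum seeking for stabilization of systems not affine in control," arXiv:1608.04587, 2016.

[14] W. Wang, Y. Tan, and Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

[15] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[17] S. Drakunov, "Sliding mode control of the systems with uncertain direction of control vector," in *Proc. IEEE Conf. Decis. Control*, 1993.

[18] R. Ortega, A. Astolfi, and N. E. Barabanov, "Nonlinear PI control of uncertain systems: An alternative to parameter adaptation," *Syst. Control Lett.*, vol. 47, 2002.

[19] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, vol. 63, 2014.

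[20] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[21] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
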